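# The Price of Worst-Case Guarantees in Learning-Based Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Vakilian and Yuan train the sketching matrix $S$ of a low-rank approximation algorithm, and restore its worst-case guarantee by appending sparse random rows. This costs additional rows, and one more nonzero in each column. We show that neither cost can be avoided in general. Our bounds concern algorithms that output a rank-$k$ matrix in the row space of $SA$, and error means relative excess in the squared Frobenius norm.

First, fix any learned sketch of rank $\ell\ge k$ in sufficiently high dimension $n$. Suppose we want expected error at most $\eta$ on every input, and at most $\varepsilon\le\eta$ more than the error of the learned sketch. Up to an additive $k+2$, the optimal number of rows is $\min\{k/\varepsilon,\ k/\eta+\ell(1-\varepsilon/\eta)\}$. It is attained by a random choice between a mixed sketch and a Gaussian one.

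Second, suppose the learned sketch has $s$ nonzeros per column, no nonzero may be added, and we want error at most $\eta$ on each input with probability $0.9$. For $\ell\ge 12sk$ divisible by $s$, we give examples with zero learned error in which beating the Gaussian guarantee by more than a constant factor requires $\Omega(\min\{n,\ell k/\eta\}/s)$ rows. The sum of the two costs thus becomes a product. This is tight for learned entries of comparable magnitude when $\eta\le1/k$, $s\le k/\eta$ and $n\ge \ell k/\eta$. If the magnitudes are unrestricted, any finite $\eta$ can force $\Omega(n/s)$ rows, whereas with one more nonzero per column the number of rows is independent of $n$.

## 1. Introduction

Learning-based algorithms use past inputs to tune a classical algorithm to the data it is likely to see. The tuned algorithm may fail when the data changes, so it is usually combined with a fallback that has a worst-case guarantee. For several online problems, the cost of such a combination is well understood [LV18, PSK18, WZ20].

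In this paper we determine this cost for *low-rank approximation*. The algorithm of Sarlós, Clarkson and Woodruff (SCW) [Sar06, CW09] compresses an $n\times d$ matrix $A$ to $SA$, where $S$ has $m$ rows. It then returns the best rank-$k$ approximation of $A$ whose rows lie in the row space of $SA$. For a Gaussian $S$, the relative error is at most about $k/m$. Indyk, Vakilian and Yuan [IVY19] found that a trained $S$, with only one nonzero per column, is much more accurate on natural data sets.

To protect against unexpected inputs, they proposed *mixed* sketches, which stack a learned matrix on top of a random one. They proved that the mixed sketch is at least as accurate as either part. It also pays for both parts: the numbers of rows add up, and so do the numbers of nonzeros per column. The first number determines the size of $SA$, and the second determines the time needed to compute it.

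One could hope to do better by letting the same rows serve both purposes. For example, one could perturb the learned rows, or train the values while keeping the positions random. We ask how much any such method can save.

**Our Results.** In general it can save very little. Our lower bounds allow the distribution of $S$ to depend arbitrarily on the training distribution. Hence they do not depend on the training algorithm, its running time or the number of samples.

We begin with the number of rows (Theorem 4.1). For *every* learned sketch $S_1$ of rank $\ell\ge k$, with $n$ large enough, we construct a distribution on which $S_1$ has zero error. To get expected error $\varepsilon$ on this distribution and expected error $\eta\ge\varepsilon$ on all inputs, one needs

$$M=\min\Big\{\frac k\varepsilon,\ \frac k\eta+\ell\Big(1-\frac\varepsilon\eta\Big)\Big\}\tag{1.1}$$

rows, up to an additive $k$. Conversely, $\lceil M\rceil+k+1$ rows always suffice. At $\varepsilon=0$, this says that appending Gaussian rows is optimal up to $O(k)$ rows.

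We then turn to sparsity, where the guarantee is error at most $\eta$ on each input with probability $0.9$. Let $S_1$ have $s$ nonzeros per column. With $s+1$ nonzeros, the mixed sketch needs $\ell+O(k^2+k/\eta)$ rows. With $s$ nonzeros, the table shows how many rows can be needed to beat the Gaussian rate $k/m$ on the training distribution by more than a constant factor. In each example $\ell\ge12sk$, and $S_1$ has zero error.

| Nonzero entries of $S_1$ | Rows needed | Theorem |
|---|---|---|
| in $[1,2]$, any $s$ | $\Omega(\min\{n,\ \ell k/\eta\}/s)$ | 5.1(a) |
| within a ratio $\kappa$, $s=1$ | $\Omega(\min\{n,\ \ell k\log(2\kappa)/\eta\})$ | A.1 |
| unrestricted, any $s$ | $\Omega(n/s)$, for any finite $\eta$ | 5.1(b) |

A construction that only moves the learned entries between rows matches the first two bounds when $\eta\le1/k$, $s\le k/\eta$ and $n$ is large (Theorem 6.1). For fixed $s,k,\eta$, the last bound shows that one nonzero per column separates $O(1)$ rows from $\Omega(n)$ rows.

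The distributions behind these results are finely tuned, and we make no claim that natural data behaves like them. For $s=1$, the setting of [IVY19], we also give a simple example. Its learned entries are $0$ and $1$, and its training matrices have condition number $\sqrt2$. For constant $k$, it separates $O(\sqrt n)$ rows from $\Omega(n)$ rows (Theorem A.2).

### 1.1. Related work

The closest result is the mixed-sketch theorem of [IVY19]. Later work extended it to other problems, and also considered running a learned and a random sketch in parallel [LLV+20]. For SCW, the better of two runs is no more accurate than the stacked sketch, so our lower bounds cover that method. The bounds of [BIW22, SO23] concern a different resource, the number of training samples. We are not aware of an earlier lower bound for combining learned accuracy with a worst-case guarantee in this setting.

Without a training distribution, Gaussian sketches are minimax optimal for the randomized SVD [WC15, EW26]. Those proofs use inputs with two distinct nonzero singular values, and we use such inputs too. Lower bounds for sparse oblivious embeddings appear in [NN13, LL22]. They do not imply ours, since in our examples a small sparse sketch meets either requirement separately.

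The parameter counting in Section 5 follows a method from matrix rigidity [Val77, KLPS14]. The use of rapidly growing entries to avoid a polynomial relation goes back to [Str74]. Section 6 uses the standard second-moment analysis of sparse embeddings [CW13, KN14].

## 2. Preliminaries

**Notation.** All inputs $A$ have $n$ rows and rank greater than $k$. Their singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $[A]_k$ is a best rank-$k$ approximation. For a set $F$ of columns, $S_F$ is the corresponding submatrix of $S$. We write $S_1$ for the learned sketch, $L$ for its row space, and $W$ for the row space of a competing sketch $S$.

**How sketching works.** The output $\mathrm{SCW}(S,A)$ minimizes $\|A-A'\|_F$ over all $A'$ of rank at most $k$ with $\mathrm{rowsp}(A')\subseteq\mathrm{rowsp}(SA)$ [CW09, Lemma 4.3]. Its error is

$$\mathrm{Err}(S,A)=\frac{\|A-\mathrm{SCW}(S,A)\|_F^2}{\|A-[A]_k\|_F^2}-1 .$$

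The error depends on $S$ only through $W$, and enlarging $W$ cannot increase it [IVY19, Theorem 4.1].

**Sketching matrices.** A *random sketch* is a random $m\times n$ matrix, drawn independently of the input. It is *$s$-sparse* if every column always has at most $s$ nonzeros. It is *$\eta$-safe* if $\Pr[\mathrm{Err}(S,A)\le\eta]\ge0.9$ for every $A$.

We use three elementary lemmas, proved in Appendix B.

**Lemma 2.1.** *Let $u_1,\dots,u_k$ be top left singular vectors of $A$, and let $\Delta_t=\min_{y\in W}\|A^\top(u_t-y)\|^2$. Then*

$$\Big(1-\frac{\sigma_{k+1}^2}{\sigma_k^2}\Big)\sum_t\Delta_t\ \le\ \mathrm{Err}(S,A)\,\|A-[A]_k\|_F^2\ \le\ \sum_t\Delta_t .$$

Let $(e_i)_{i\in F}$ be an orthonormal family, let $H\subsetneq F$ have size $k$, and let $R>1$. The *spiked matrix* of strength $R$ is

$$A_{F,H}=\sqrt R\sum_{i\in H}e_ie_i^\top+\sum_{i\in F\setminus H}e_ie_i^\top .$$

Let $W_F$ be the orthogonal projection of $W$ onto the span of the family. The *leverage score* $p_i$ of $S$ on $F$ is the squared length of the projection of $e_i$ onto $W_F$. Thus $\sum_{i\in F}p_i=\dim W_F\le m$. Writing $y_i=\langle y,e_i\rangle$, the score $p_i$ is also the least nonnegative number such that $y_i^2\le p_i\sum_{j\in F}y_j^2$ for all $y\in W$.

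**Lemma 2.2.** *For $A_{F,H}$ and $i\in H$,*

$$\Delta_i\ge\max\Big\{1-p_i,\ \frac1{p_i+1/R}-1\Big\},\qquad\text{and}\qquad \mathrm{Err}(S,A_{F,H})\ge\frac{1-1/R}{|F|}\sum_{i\in H}\Delta_i .$$

**Lemma 2.3** (following [HMT11]). *A standard Gaussian sketch $G$ with $g\ge k+2$ rows satisfies $\mathbf E\,\mathrm{Err}(G,A)\le k/(g-k-1)$ for every $A$.*

## 3. A Hard Training Distribution

In this section we construct, for any learned sketch, a distribution on which it has no substitute. A competing sketch must nearly contain almost all of $L$, or else its error is of order $k/m$.

**Definition 3.1.** Let $\dim L=\ell\ge k$. A matrix $S$ is *$\delta$-close* to $S_1$ if $L$ has a subspace $L'$ of dimension $\ell-k+1$ such that $\mathrm{dist}(v,W)\le\delta\|v\|$ for all $v\in L'$.

**Lemma 3.2.** *Let $S_1$ have rank $\ell\ge k$, let $n\ge2\ell$ and $n>2k$, and let $0<\delta<1$. There is a distribution $\mathcal D_\delta$ on $n\times n$ matrices on which $S_1$ always has zero error, and on which every $m$-row matrix $S$ that is not $\delta$-close satisfies the following.*

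1. *$\mathbf E\,\mathrm{Err}(S,A)\ge k/m-o(1)$ as $n\to\infty$ with $k,\ell,m$ fixed, uniformly in $S_1,S,\delta$.*
2. *If $m\le n/100$, then $\Pr[\mathrm{Err}(S,A)\ge k/(40m)]\ge0.89$.*

The idea is to place inside $L$ a faint, noise-free copy of the top singular vectors. A sketch can use this copy only if it isolates it almost exactly.

*Proof.* Fix an orthonormal basis $e_1,\dots,e_{n-\ell}$ of $L^\perp$. Choose distinct indices $i_1,\dots,i_k$ uniformly. Independently, choose a uniformly random orthonormal frame $V=[v_1,\dots,v_k]$ in $L$. Let $\Pi$ project onto the orthogonal complement of the $2k$ vectors $e_{i_t},v_t$. With $R=n^2$ and a small $\phi>0$ fixed below, set

$$u_t=\cos\phi\; e_{i_t}+\sin\phi\; v_t,\qquad A=\sqrt R\sum_tu_tu_t^\top+\Pi .$$

The vector $y=v_t/\sin\phi$ lies in $L$ and satisfies $Ay=Au_t$. So $S_1$ has zero error by Lemma 2.1.

Now suppose $S$ is not $\delta$-close, and let $P_W$ project onto $W$. By the Courant–Fischer theorem, the $k$-th singular value of $I-P_W$ restricted to $L$ exceeds $\delta$. If the columns of $Q$ are its top $k$ right singular vectors, then $\mathrm{dist}(Vc,W)\ge\delta\|Q^\top Vc\|$ for all $c$.

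The matrix $Q^\top V$ is almost surely invertible, and its law depends only on $k$ and $\ell$. So there is a $K\ge1$, independent of $S$, such that with probability at least $1-1/n$ the smallest angle between $W$ and $\mathrm{colsp}(V)$ has sine at least $1/K$. Call such a $V$ *good*, and set $\phi=1/(12KR^2)$.

Let $A_0$ be the matrix obtained by setting $\phi=0$. It is a spiked matrix on a basis of $\mathrm{colsp}(V)^\perp$ that contains $e_1,\dots,e_{n-\ell}$. For good $V$, every $y\in W$ satisfies $\|y\|\le K\|A_0y\|$. Also $\|A-A_0\|\le2\sqrt R\phi$ and $\|Au_t-A_0e_{i_t}\|\le\sqrt R\phi$. Hence, with $x=\|A_0(e_{i_t}-y)\|$,

$$\|A(u_t-y)\|\ \ge\ x-\sqrt R\phi-2\sqrt R\phi K(x+\sqrt R)\ \ge\ \Big(1-\frac1{4R}\Big)x-\frac1{4R}.$$

Let $x_0$ be the minimum of $x$ over $y\in W$. Taking $y=0$ shows $x_0\le\sqrt R$. So the right side is at least $x_0-1/(2\sqrt R)$, which gives $\Delta_t\ge x_0^2-1$.

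Let $p_i$ be the leverage scores of $S$ on the above basis, and let $\bar p=\frac1k\sum_tp_{i_t}$. Lemma 2.2 bounds $x_0^2$ from below. Together with Lemma 2.1 and convexity, this gives, for good $V$,

$$\mathrm{Err}(S,A)\ge\Big(1-\frac1R\Big)\frac kn\Big(\frac1{\bar p+1/R}-2\Big).\tag{3.1}$$

The scores depend only on $S$ and $V$, so $\mathbf E[\bar p\mid V]\le m/(n-\ell)$. Jensen's inequality now proves the first claim.

For the second claim, Markov's inequality gives $\bar p+1/R\le21m/n$ with conditional probability at least $0.9$. In that event (3.1) is at least $(1-n^{-2})(\frac1{21}-\frac1{50})\frac km\ge\frac k{40m}$. Finally, $0.9(1-1/n)\ge0.89$. $\square$

Call a random sketch with $m$ rows *ineffective* on $\mathcal D$ if

$$\Pr_{S,\,A\sim\mathcal D}\big[\mathrm{Err}(S,A)\ge k/(40m)\big]\ge 2/3 .$$

For $m\ge2k+2$, this error is within a constant factor of what Lemma 2.3 guarantees without any training.

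**Corollary 3.3.** *In the setting of Lemma 3.2, let $m\le n/100$. Suppose that on some distribution of test inputs, every $\delta$-close $s$-sparse matrix with $m$ rows has error greater than $\eta$ with probability at least $1/2$. Then every $\eta$-safe $s$-sparse random sketch with $m$ rows is ineffective on $\mathcal D_\delta$.*

*Proof.* Averaging the safety condition over the test inputs shows that the sketch is $\delta$-close with probability at most $0.2$. Now apply Lemma 3.2 and use $0.8\cdot0.89>2/3$. $\square$

## 4. The Price in Rows

In this section there is no restriction on sparsity. We determine the tradeoff between the training error and the worst-case error.

**Theorem 4.1.** *Let $\ell\ge k$, $\eta>0$ and $0\le\varepsilon\le\eta$. Define $M$ by (1.1), with $k/0=\infty$.*

*(a) For every $S_1$ with $\ell$ rows, there is a random sketch with $\lceil M\rceil+k+1$ rows such that, for all $A$,*

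$$\mathbf E\,\mathrm{Err}(S,A)\le\min\{\eta,\ \mathrm{Err}(S_1,A)+\varepsilon\}.$$

*(b) Let $n$ be sufficiently large in terms of $k,\ell,\varepsilon,\eta$. Every $S_1$ of rank $\ell$ has zero error on a distribution $\mathcal D$ with the following property. Any random sketch with expected error at most $\varepsilon$ on $\mathcal D$, and at most $\eta$ on every input, has at least $M-k$ rows.*

Thus, up to $O(k)$ rows, no way of blending the learned and random parts improves on a random choice between keeping all of the learned rows and keeping none.

*Proof of (a).* If $\ell\varepsilon\ge k$, then $M=k/\varepsilon$ and a Gaussian sketch suffices. Otherwise $M$ equals the second term of (1.1), and $M-\ell=(k-\ell\varepsilon)/\eta>0$.

With probability $q=1-\varepsilon M/k$, use the rows of $S_1$ and make the remaining rows Gaussian. With probability $1-q$, make all rows Gaussian. By Lemma 2.3, the second case contributes at most $(1-q)k/M=\varepsilon$ to the expected error. The first case contributes at most $\mathrm{Err}(S_1,A)$, and also at most

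$$\frac{qk}{M-\ell}=\frac{(k-\ell\varepsilon)(1-\varepsilon/\eta)}{(k-\ell\varepsilon)/\eta}=\eta-\varepsilon.\qquad\square$$

*Proof of (b).* Let $\mathcal D=\mathcal D_\delta$ with $\delta^2=1/(2\ell)$, and put $\ell'=\ell-k$. Let $F$ index an orthonormal basis of $\mathbb R^n$ made of a basis of $L$ and a basis of $L^\perp$. The test input is $A_{F,H}$ with strength $n^2$, where $H$ is a uniform $k$-subset of the basis of $L^\perp$.

For a fixed $m$-row matrix $S$, let $a_0$ be its mean error on the test input, and let $a_1$ be its mean error on $\mathcal D$. Lemma 2.2 and Jensen's inequality give $a_0\ge k/m-o(1)$. If $S$ is not $\delta$-close, Lemma 3.2 also gives $a_1\ge k/m-o(1)$.

If $S$ is $\delta$-close, the scores of the basis of $L$ sum to at least $(\ell-k+1)(1-\delta^2)>\ell'$. Hence $m>\ell'$, and the scores of the basis of $L^\perp$ sum to less than $m-\ell'$. In this case $a_0\ge k/(m-\ell')-o(1)$.

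Now consider a random sketch that meets both requirements. If $m\le\ell'$, it is never $\delta$-close, so $m\varepsilon\ge k-o(1)$. If $m>\ell'$, every realization satisfies $(m-\ell')a_0+\ell'a_1\ge k-o(1)$, so

$$(m-\ell')\eta+\ell'\varepsilon\ge k-o(1).$$

On the other hand, $m<M-k$ implies both $m\varepsilon<k$ and $(m-\ell')\eta+\ell'\varepsilon<k$. There are finitely many such $m$, so all of them are excluded once $n$ is large. $\square$

## 5. The Price in Sparsity

We now require the safe sketch to be as sparse as the learned one. Throughout this section, $S_1$ is block diagonal with $r$ full-rank blocks of size $s\times b$, and all entries inside the blocks are nonzero. We assume

$$r\ge12k,\qquad b\ge2\max\{s,k\},\qquad \ell=sr,\qquad n=br.$$

The column sets of the blocks are $F_1,\dots,F_r$. Spiked matrices are taken in the standard basis.

**Theorem 5.1.** *Fix $s,k,r,b$ as above and any $\eta>0$. In each of the following cases, there are such a matrix $S_1$ and a distribution $\mathcal D$ on which $S_1$ has zero error and every $\eta$-safe $s$-sparse random sketch with $m$ rows is ineffective.*

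*(a) The nonzero entries of $S_1$ lie in $[1,2]$, and $m\le\min\{n,\ell k/\eta\}/(100s)$.*

*(b) The nonzero entries of $S_1$ are unrestricted, and $m\le n/(100s)$.*

In particular, (b) applies with $\ell=12sk$ for arbitrarily large $n$. For the same $S_1$, a mixed sketch with $s+1$ nonzeros per column is $\eta$-safe, has zero error on $\mathcal D$, and has $O(sk+k^2+k/\eta)$ rows (see Section 6).

The reason is that a column of $S$ needs all $s$ of its degrees of freedom to reproduce the corresponding column of $S_1$. To make this precise we must handle approximate containment, under a change of basis that may be arbitrarily ill conditioned. We therefore start with a normal form for limits of sparse sketches.

### 5.1. A normal form

**Lemma 5.2.** *For $\nu=1,2,\dots$, let $S^{(\nu)}$ be an $s$-sparse, $(1/\nu)$-close matrix with at most $n$ rows. Along a subsequence the number $m$ of rows is constant, and one can discard at most $k-1$ blocks so that the following holds.*

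*Let $T$ consist of the remaining blocks of $S_1$. Restrict $S^{(\nu)}$ to the remaining columns, and let $C^{(\nu)}$ be a maximal independent set of its rows. Then the shape and zero pattern of $C^{(\nu)}$ are constant. There is a fixed set $B$ of at most $m$ columns such that*

$$X^{(\nu)}=(C^{(\nu)}_B)^{-1}C^{(\nu)}$$

*has entries in $[-1,1]$ and converges to a matrix $X$ with $T=T_BX$.*

*Proof.* Along a subsequence, the subspaces in Definition 3.1 converge to some $L'\subseteq L$ of dimension $\ell-k+1$. Every vector of $L'$ is then a limit of vectors in $\mathrm{rowsp}(S^{(\nu)})$.

Write $L'=\mathrm{rowsp}(\Lambda S_1)$, with $\Lambda$ in reduced row echelon form. The $k-1$ non-pivot columns of $\Lambda$ correspond to $k-1$ rows of $S_1$. Discard the blocks that contain these rows. Each row of $T$ is now the restriction of a row of $\Lambda S_1$, so it is a limit of vectors in $\mathrm{rowsp}(C^{(\nu)})$.

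Choose $B$ to maximize $|\det C^{(\nu)}_B|$. By Cramer's rule, the entries of $X^{(\nu)}$ lie in $[-1,1]$. Pass to a subsequence on which all discrete choices are constant and $X^{(\nu)}$ converges. Every $y\in\mathrm{rowsp}(C^{(\nu)})$ satisfies $y^\top=y_B^\top X^{(\nu)}$. Taking limits gives $T=T_BX$. $\square$

Below, $T_i$ and $X_i$ denote columns of $T$ and $X$.

### 5.2. Entries of comparable magnitude

For generic learned entries, different blocks can hardly share rows of $S$.

**Lemma 5.3.** *Let the nonzero entries of $S_1$ be algebraically independent over $\mathbb Q$. There is a $\delta>0$ such that every $\delta$-close $s$-sparse $S$ with $m\le n$ rows has a set $\mathcal E$ of columns with*

$$|\mathcal E|\le(k-1)b+(s+1)m\qquad\text{and}\qquad\sum_j\mathrm{rank}(S_{F_j\setminus\mathcal E})\le m .$$

*Proof.* Otherwise there is a sequence of counterexamples, to which we apply Lemma 5.2. Let $J_i$ be the support of column $i$ of $C^{(\nu)}$. It is nonempty because $T_i\ne0$.

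Let $N_i^{(\nu)}$ consist of the columns of $(C_B^{(\nu)})^{-1}$ indexed by $J_i$. Among its $|J_i|\times|J_i|$ submatrices, take one of largest absolute determinant, and multiply $N_i^{(\nu)}$ on the right by its inverse. The result $Y_i^{(\nu)}$ has the same column space, has entries in $[-1,1]$, and contains an identity submatrix. Let $f_a^{(\nu)}$ be column $a$ of $(C_B^{(\nu)})^{-1}$, scaled to unit length.

Pass to a subsequence on which the chosen submatrices have fixed positions, $Y_i^{(\nu)}\to Y_i$, and $f_a^{(\nu)}\to f_a$. Put $Z_i=\mathrm{colsp}(Y_i)$. Because of the identity submatrix, any limit of vectors in $\mathrm{colsp}(Y_i^{(\nu)})$ lies in $Z_i$. Therefore

$$\dim Z_i\le s,\qquad X_i\in Z_i,\qquad f_a\in Z_i\ \text{ for all }a\in J_i .$$

The entries of all the $Y_i^{(\nu)}$ are fixed rational functions over $\mathbb Q$ of the at most $sm$ nonzero entries of $C^{(\nu)}_B$. Any $sm+1$ of these functions satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation survives the limit. So the field $\mathbb K$ generated by the entries of all the $Y_i$ and of $T_B$ has transcendence degree at most $sm+s|B|$.

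Let $E_j$ be the $s$-dimensional coordinate subspace given by the rows of block $j$ of $T$. Call a remaining column $i\in F_j\setminus B$ *special* if $T_BZ_i\ne E_j$. In that case $T_BZ_i\cap E_j$ is a proper subspace of $E_j$. It is defined over $\mathbb K$, and it contains $T_i=T_BX_i$. Hence the $s$ nonzero entries of $T_i$ satisfy a nontrivial linear equation over $\mathbb K$.

Suppose there are $g$ special columns. Their nonzero entries, together with those of $T_B$, are algebraically independent. Thus

$$s|B|+sg\le sm+s|B|+(s-1)g,$$

so $g\le sm$. Let $\mathcal E$ consist of the discarded blocks, the set $B$ and the special columns.

If $i\in F_j\setminus\mathcal E$, then $T_B$ maps $Z_i$ bijectively onto $E_j$. So $T_Bf_a$ is a nonzero vector of $E_j$ for every $a\in J_i$. Distinct spaces $E_j$ meet only at zero. Consequently, outside $\mathcal E$, each row of $C^{(\nu)}$ has nonzeros in at most one block. The rank bound follows for $C^{(\nu)}$. It also holds for $S^{(\nu)}$, which has the same row space on the remaining columns. This contradicts the choice of the sequence. $\square$

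*Proof of Theorem 5.1(a).* Choose algebraically independent entries in $[1,2]$. Take $\delta$ from Lemma 5.3, and let $\mathcal D=\mathcal D_\delta$. The test input is $A_{F_j,H}$ with strength $R=n^2$, where $j$ is uniform and $H$ is a uniform $k$-subset of $F_j$.

Fix a $\delta$-close $s$-sparse $S$. For $i\in F_j$, let $p_i$ be the leverage score of $S$ on $F_j$. Write an orthonormal basis of $W_{F_j}$ as the columns of a matrix. Its rows in $F_j\setminus\mathcal E$ form a submatrix of norm at most one and of rank $\mathrm{rank}(S_{F_j\setminus\mathcal E})$. The scores of these rows therefore sum to at most that rank, and Lemma 5.3 gives $\sum_{i\notin\mathcal E}p_i\le m$.

Call a column *visible* if it lies in $\mathcal E$ or has $p_i>12m/n$. The number of visible columns is at most

$$(k-1)b+(s+1)m+n/12\le n/4 .$$

So $H$ contains at most $k/4$ visible columns in expectation. With probability at least $1/2$, it contains at least $k/2$ columns that are not visible. In that event, Lemma 2.2 and $m\le n/100$ give

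$$\mathrm{Err}(S,A_{F_j,H})\ge\Big(1-\frac1R\Big)\frac k{2b}\Big(\frac n{13m}-1\Big)\ge\frac{kr}{32m}>\eta .$$

Corollary 3.3 completes the proof. $\square$

### 5.3. Entries of unrestricted magnitude

When the learned entries have very different magnitudes, a close sparse sketch nearly ignores most coordinates.

**Lemma 5.4.** *For every $0<\theta<1$, one can choose $S_1$ and $\delta>0$ so that the following holds. Every $\delta$-close $s$-sparse $S$ with $m\le n$ rows has at most $(k-1)b+(s+1)m$ leverage scores on $[n]$ that exceed $\theta$.*

*Proof.* We first derive a polynomial relation from any sequence of counterexamples. We then choose $S_1$ to violate all such relations.

Apply Lemma 5.2 to the sequence. After passing to a subsequence, there is a fixed set $G$ of $g=sm+1$ remaining columns outside $B$ whose scores exceed $\theta$. The identity $y_i=y_B^\top X_i^{(\nu)}$ shows that the score of column $i$ is at most $\|X_i^{(\nu)}\|^2$. So we may also fix indices $a(i)$ such that

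$$\sqrt{\theta/n}\le|X^{(\nu)}_{a(i),i}|\le1\qquad\text{for all } i\in G.$$

Let $z_i=X_{a(i),i}$ be the limit of this entry.

Consider the following list of $s|B|+sg$ numbers. It contains the nonzero entries of $T_B$. For each $i\in G$, it also contains the $s$ entries of $T_BX^{(\nu)}_i/X^{(\nu)}_{a(i),i}$ that lie in the block of $i$. The list is a rational function of three groups of parameters:

- the $s|B|$ nonzero entries of $T_B$;
- the at most $sm$ nonzero entries of $C_B^{(\nu)}$;
- at most $s-1$ parameters for each column $C_i^{(\nu)}$ with $i\in G$, since rescaling that column leaves the list unchanged.

There are at most $s|B|+sm+(s-1)g<s|B|+sg$ parameters. Hence a nonzero polynomial $P$ vanishes identically on the list. In the limit,

$$P\big(T_B,\ (T_i/z_i)_{i\in G}\big)=0,\tag{5.1}$$

where only entries inside the blocks are used as arguments.

The polynomial $P$ can be chosen from the discrete data alone: $m$, the discarded blocks, the zero pattern, $B$, $G$ and $a(\cdot)$. So we obtain a finite collection of polynomials that does not depend on the values in $S_1$.

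Let the nonzero entries of $S_1$ be $x^{\alpha_1},\dots,x^{\alpha_{sn}}$, where the real numbers $\alpha_t$ are linearly independent over $\mathbb Q$. Distinct monomials in (5.1) then carry distinct powers of $x$. Their remaining factors are bounded above and away from zero in absolute value, uniformly over $\sqrt{\theta/n}\le|z_i|\le1$. For large $x$, one monomial therefore exceeds the sum of all the others, for every polynomial in the collection. This contradicts (5.1). The same argument, applied to an $s\times s$ determinant, shows that each block has full rank for large $x$. $\square$

*Proof of Theorem 5.1(b).* Choose $R>2$ so large that

$$\Big(1-\frac1R\Big)\frac k{2n}\Big(\frac R2-1\Big)>\eta .$$

Apply Lemma 5.4 with $\theta=1/R$, and let $\mathcal D=\mathcal D_\delta$. The test input is $A_{[n],H}$ with strength $R$ and a uniform $k$-subset $H$.

A $\delta$-close $s$-sparse sketch has at most $n/4$ scores above $1/R$. So with probability at least $1/2$, at least $k/2$ members of $H$ have score at most $1/R$. The error then exceeds $\eta$ by Lemma 2.2, and Corollary 3.3 applies. $\square$

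## 6. Worst-Case Guarantees at the Same Sparsity

In this section we show that a learned sketch can be made safe by moving its entries between rows, without changing their values.

**Theorem 6.1.** *Let $S_1$ have $\ell$ rows and exactly $s$ nonzeros in each column. Let $\kappa$ be the ratio between its largest and smallest nonzero magnitudes. There is an $\eta$-safe $s$-sparse random sketch $S$ with*

$$O\Big(\ell\log(2\kappa)\Big(1+\frac{k^2+k/\eta}s\Big)\Big)$$

*rows such that $\mathrm{Err}(S,A)\le\mathrm{Err}(S_1,A)$ always holds.*

For $\eta\le1/k$ and $s\le k/\eta$, the bound is $O(\ell k\log(2\kappa)/(s\eta))$. It then matches Theorems 5.1(a) and A.1 for large $n$.

*Proof.* Scale $S_1$ so that its smallest nonzero magnitude is $1$, and let $q=\lceil1280(k^2+k/\eta)/s\rceil$. Write the nonzero entry in position $(a,i)$ as $2^cw_{ai}$, where $c$ is an integer and $1\le|w_{ai}|<2$. Draw a bucket $h_{ai}\in[q]$ and a sign $\xi_{ai}$, uniformly and independently. Move the entry to the row labelled $(a,c,h_{ai},\xi_{ai})$.

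The resulting $S$ has $2\ell q(\lfloor\log_2\kappa\rfloor+1)$ rows. Summing the rows with first label $a$ gives row $a$ of $S_1$. Hence $L\subseteq W$, which proves the comparison with $S_1$.

The space $W$ also contains the rows of the matrix $Z$ given by

$$Z_{(a,h),i}=\xi_{ai}w_{ai}\mathbf 1[h_{ai}=h].$$

The diagonal part $D$ of $Z^\top Z$ is deterministic, and $D_{ii}\ge s$. The entries of $Z^\top Z$ above the diagonal have mean zero, are pairwise uncorrelated, and have variance at most $16s/q$. So $N=Z^\top ZD^{-1}-I$ satisfies, for all $x,y$,

$$\mathbf E(x^\top Ny)^2\le\frac{16s}q\sum_{i<j}\Big(\frac{x_iy_j}{D_{jj}}+\frac{x_jy_i}{D_{ii}}\Big)^2\le\frac{32}{sq}\|x\|^2\|y\|^2 .$$

Let $U=[u_1,\dots,u_k]$ and $A_\perp=A-[A]_k$. By Markov's inequality, the bounds

$$\|U^\top NU\|_F^2\le\tfrac14,\qquad\|A_\perp^\top NU\|_F^2\le\tfrac\eta4\|A_\perp\|_F^2$$

both hold except with probability $128(k^2+k/\eta)/(sq)\le0.1$.

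When they hold, set $Y=(I+N)U(I+U^\top NU)^{-1}$. The columns of $Y$ lie in $\mathrm{rowsp}(Z)$, and $U^\top Y=I$. Therefore

$$\|A^\top(U-Y)\|_F^2=\|A_\perp^\top NU(I+U^\top NU)^{-1}\|_F^2\le\eta\|A_\perp\|_F^2 .$$

By Lemma 2.1, both $Z$ and $S$ are $\eta$-safe. $\square$

If $S_1$ is a single row of ones, then $Z$ is the usual CountSketch, and the proof recovers its known guarantee with $O(k^2+k/\eta)$ rows. Appending this matrix to a learned sketch gives the mixed sketch used in our comparisons.

## 7. Conclusions

We showed that, for general learned sketches, the two overheads of the mixed sketches of [IVY19] are necessary. In high dimension, the rows needed to retain the learned accuracy and the rows needed for a worst-case guarantee add up, to within $O(k)$. If the extra nonzero per column is forbidden, the two costs can multiply, and unrestricted learned entries can force $\Omega(n/s)$ rows. We have not determined the optimal sparse bound for $\eta>1/k$, or the exact dependence on $\kappa$ for $s\ge2$.

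## A. The case of $s=1$

With one nonzero per column, the rows of a sketch have disjoint supports. This allows two refinements.

### A.1. Dependence on the magnitudes

**Theorem A.1.** *Let $\ell\ge12k$, $\tau\ge1$ and $c\ge2k$ be integers, and let $n=\ell\tau c$. There are a $1$-sparse $S_1$ with $\ell$ rows and $\kappa=2^{\tau-1}$, and a distribution on which it has zero error, such that every $\eta$-safe $1$-sparse random sketch with*

$$m\le\min\{n,\ \ell\tau k/\eta\}/200$$

*rows is ineffective on that distribution.*

*Proof.* Use $\ell$ blocks. Split each into classes $t=0,\dots,\tau-1$ of $c$ columns, and give a column $i$ of class $t$ the value $x_i=2^{-t}$.

In Lemma 5.2, the matrix $X^{(\nu)}$ is now $C^{(\nu)}$ with its rows rescaled and permuted. The identity $T=T_BX$ says that each column of $T$ is a nonzero multiple of the column of $T_B$ assigned to the same row. So for small enough $\delta$, every $\delta$-close $1$-sparse $S$ with at most $n$ rows has two properties outside at most $k-1$ discarded blocks:

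- No column is zero.
- Two columns $i,i'$ that share a row $a$ lie in the same block, and $|S_{ai'}/S_{ai}|\ge x_{i'}/(2x_i)$.

We use $\mathcal D_\delta$ for such a $\delta$. For the test input, choose a block, a class $t$ and a $k$-subset $H$ of that class, all uniformly. Let $A$ be diagonal, with $A_{ii}^2=R=n^2$ on $H$. On the other columns of the block in classes $t'\le t$, set $A_{ii}^2=2^{t'-t}$. All other entries are zero. Then $\|A-[A]_k\|_F^2\le2c$.

For a remaining column $i$, let $n_i$ count the other remaining columns that share its row and whose class is at most that of $i$. If $i\in H$ and $y\in W$, each of them contributes at least $y_i^2/4$ to $\|A(e_i-y)\|^2$. Hence

$$\Delta_i\ge\min_z\{R(1-z)^2+n_iz^2/4\}\ge n_i/5 .$$

Let $h=\lfloor n/(6m)\rfloor\ge n/(7m)$. Sorting each row by class shows that at most $h$ of its columns have $n_i<h$. Together with the discarded blocks, this accounts for at most $n/6+n/12=n/4$ columns. So with probability at least $1/2$, at least $k/2$ members of $H$ are remaining columns with $n_i\ge h$. In that event Lemma 2.1 gives

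$$\mathrm{Err}(S,A)\ge\Big(1-\frac1R\Big)\cdot\frac k2\cdot\frac n{35m}\cdot\frac1{2c}\ge\frac{k\ell\tau}{150m}>\eta .$$

Now apply Corollary 3.3. $\square$

### A.2. A well-conditioned example

Partition $[n]$ into $\ell\ge k$ blocks $F_j$ of size $b>k$. Let the rows of $S_1$ be their indicator vectors, and put $u_j=\mathbf 1_{F_j}/\sqrt b$. Let $\mathcal D$ be the distribution of

$$A=I+(\sqrt2-1)\sum_{j\in J}u_ju_j^\top,$$

where $J$ is a uniform $k$-subset of $[\ell]$. Since $u_j\in L$, the sketch $S_1$ has zero error on $\mathcal D$.

**Theorem A.2.** *Suppose a $1$-sparse random sketch is $k/(10b)$-safe, and has error at most $k/(20n)$ on $\mathcal D$ with probability at least $0.9$. Then it has at least $0.3n$ rows.*

For constant $k$ and $\ell=b=\sqrt n$, a mixed sketch with two nonzeros per column meets both requirements with $O(\sqrt n)$ rows.

*Proof.* Let $q_j=\mathrm{dist}(u_j,W)^2$, and let $\bar q$ be the average over all $j$. Since $A\succeq I$, Lemma 2.1 gives $\mathrm{Err}(S,A)\ge\frac1{2n}\sum_{j\in J}q_j$. So the average of $q_j$ over $J$ is at most $0.1$ with probability at least $0.9$. It is always at most $1$, and thus $\mathbf E\,\bar q\le0.2$.

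Next take the test input $A_{F_j,H}$ with strength $2$ and uniform $j$ and $H$. By Lemma 2.2, its error is at least $\frac1{2b}\sum_{i\in H}(1-p_i)$. The same reasoning bounds the mean of $1-p_i$ by $0.3$. Hence

$$\mathbf E\sum_j\mathrm{rank}(S_{F_j})\ge0.7n .\tag{A.1}$$

Fix $S$, and normalize its nonzero rows to get an orthonormal basis $(w_a)$ of $W$. Say that block $j$ *owns* row $a$ if $\|w_a|_{F_j}\|^2>1/2$. Let $m_j$ be the number of rows it owns, so that $\sum_jm_j\le m$. Let $f_j$ be the fraction of its columns whose nonzero lies in such a row. By the Cauchy–Schwarz inequality,

$$1-q_j=\sum_a\langle w_a,u_j\rangle^2\le\sum_a\|w_a|_{F_j}\|^2\,\frac{|\mathrm{supp}(w_a)\cap F_j|}b\le f_j+\frac{1-f_j}2 .$$

So $1-f_j\le2q_j$, and $\mathrm{rank}(S_{F_j})\le m_j+2bq_j$. Summing over $j$ and using (A.1), we get $0.7n\le m+2n\,\mathbf E\,\bar q\le m+0.4n$. $\square$

## B. Missing Proofs of Section 2

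*Proof of Lemma 2.1.* Let $U=[u_1,\dots,u_k]$, and let the columns of $Y$ be the minimizers in the definition of the $\Delta_t$. The matrix $UY^\top A$ has rank at most $k$, its rows lie in $\mathrm{rowsp}(SA)$, and

$$\|A-UY^\top A\|_F^2=\|A-[A]_k\|_F^2+\|A^\top(U-Y)\|_F^2.$$

This proves the upper bound.

For the lower bound, let $\Pi$ project onto the row space of $\mathrm{SCW}(S,A)$. Let $\pi_i=\|\Pi v_i\|^2$, where the $v_i$ are the right singular vectors of $A$. Since $\sum_i\pi_i\le k$, we have $\sum_{i>k}\pi_i\le\sum_{i\le k}(1-\pi_i)$. The excess squared error is therefore at least

$$\sum_{i\le k}\sigma_i^2(1-\pi_i)-\sum_{i>k}\sigma_i^2\pi_i\ \ge\ \Big(1-\frac{\sigma_{k+1}^2}{\sigma_k^2}\Big)\sum_{i\le k}\sigma_i^2(1-\pi_i).$$

Finally, $\sigma_i^2(1-\pi_i)=\|(I-\Pi)A^\top u_i\|^2\ge\Delta_i$, because the range of $\Pi$ lies in $A^\top W$. $\square$

*Proof of Lemma 2.2.* For $y\in W$,

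$$\|A_{F,H}(e_i-y)\|^2\ge R(1-y_i)^2+\sum_{j\in F\setminus\{i\}}y_j^2 .$$

The right side is at least $\mathrm{dist}(e_i,W_F)^2=1-p_i$. If $0<p_i<1$, it is also at least

$$\min_z\Big\{R(1-z)^2+\frac{1-p_i}{p_i}z^2\Big\}=\frac{1-p_i}{p_i+(1-p_i)/R}\ge\frac1{p_i+1/R}-1 .$$

If $p_i=0$, then $y_i=0$ and $\Delta_i\ge R$. If $p_i=1$, the second bound is negative. The bound on the error follows from Lemma 2.1, since $\|A_{F,H}-[A_{F,H}]_k\|_F^2=|F|-k$. $\square$

*Proof of Lemma 2.3.* Take $Y^\top=(GU)^+G$ and $A_\perp=A-[A]_k$. Then $(Y-U)^\top A=(GU)^+GA_\perp$. The matrices $GU$ and $GA_\perp$ are independent, because $U^\top A_\perp=0$. So the expected squared norm is $\|A_\perp\|_F^2\,\mathbf E\|(GU)^+\|_F^2$. For a standard Gaussian $g\times k$ matrix with $g\ge k+2$, the last expectation equals $k/(g-k-1)$ [HMT11, Section 10]. Lemma 2.1 completes the proof. $\square$
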